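\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\mR{\mathbb R}
\def\mT{\mathbb T}
\def\mE{\mathbb E}
\def\mP{\mathbb P}
\def\mI{\mathbb I}
\def\dif{\mathrm d}
\def\eps{\epsilon}
\def\one{\mathbf 1}
\def\sE{\mathsf E}
\def\sD{\mathscr D}
\def\cC{\mathcal C}
\def\bB{\mathbf B}
\def\bD{\mathbf D}
\def\bF{\mathbf F}
\def\bH{\mathbf H}
\def\bP{\mathbf P}
\def\bR{\mathbf R}
\def\osc{\operatorname{osc}}
\def\diag{\operatorname{diag}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\allowdisplaybreaks

\begin{document}

\title[Sums of independent diffusions]{Uniqueness and Non-Uniqueness for the SDE of a Sum of Independent Diffusions}
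\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sum of independent diffusions has the same time marginals as a solution of a single SDE whose coefficients are conditional expectations. X.~Zhang based a framework for diffusion models on this fact and left open whether this SDE inherits uniqueness from the summands. We show that it does not. For all $d,n\geq2$ we construct a driftless diffusion in $\mR^d$, started at the origin, with bounded, uniformly elliptic, $C^\infty$ coefficients, such that the SDE of the sum of $n$ independent copies has infinitely many solution laws, even among those with the correct marginals. For time-homogeneous summands the answer depends on their number. Any $d$ uniformly elliptic summands with bounded measurable coefficients give a well-posed SDE, whereas $c\,d/\log d$ smooth ones may fail to do so.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
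\tableofcontents

\section{Introduction}

\subsection{Sums of Independent Diffusions}
Let $X^{(1)},\dots,X^{(n)}$ be independent processes in $\mR^d$ solving
\begin{align}\label{Summands}
\dif X^{(i)}_t=b^{(i)}(t,X^{(i)}_t)\dif t+\sqrt{2a^{(i)}(t,X^{(i)}_t)}\,\dif W^{(i)}_t,\quad t\in[0,1].
\end{align}
The coefficients may be random, in which case they are adapted and the $n$ systems are independent. Let $\mu_t$ be the law of $\Sigma_t:=\sum_iX^{(i)}_t$, and put
\begin{align}\label{Coef}
(a,b)(t,x):=\mE\Big[\sum_{i=1}^n(a^{(i)},b^{(i)})(t,X^{(i)}_t)\,\Big|\,\Sigma_t=x\Big].
\end{align}
Under an integrability condition, the superposition principle shows that the \emph{mimicking equation}
\begin{align}\label{SDE}
\dif X_t=b(t,X_t)\dif t+\sqrt{2a(t,X_t)}\,\dif W_t,\quad X_0\sim\mu_0,
\end{align}
has a weak solution with $X_t\sim\mu_t$ for all $t$. This is Theorem 2.1 of Zhang \cite{Zh25}. The transport maps and samplers of that paper come from particular choices of two summands.

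\subsection{The Uniqueness Problem}
A sampler based on \eqref{SDE} knows only the coefficients and the initial law. If \eqref{SDE} has several solutions, these data need not determine $\mu_t$. Right after the theorem just quoted, Zhang points out that it is unknown whether \eqref{SDE} has a unique solution when each equation \eqref{Summands} has one.

For uniformly elliptic summands there are good reasons to expect uniqueness. The matrix $a$ is a quotient of two convolutions, and convolution regularizes. Continuity of $a$ would be enough, by the theorem of Stroock and Varadhan. If the coefficients in \eqref{Summands} are smooth, then so are all the functions being convolved. We show that uniqueness can nevertheless fail. We also determine, up to a logarithm, how many time-homogeneous summands are needed to restore it.

\subsection{Main Results}
All coefficients in this paper are bounded. We take versions of \eqref{Coef} that satisfy everywhere the bounds inherited from the summands. When $d=1$, uniform ellipticity alone gives uniqueness in law \cite[Exercise 7.3.3]{SV79}, so we assume $d\geq2$.

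\begin{theorem}\label{Th1}
Let $d,n\geq2$. There is $\Lambda_*=\Lambda_*(d,n)$ such that, for every $R>0$, one can find a diagonal matrix field $A\in C^\infty([0,1]\times\mR^d)$ with
$$
\Lambda_*^{-1}\mI_d\leq A\leq\Lambda_*\mI_d,\qquad A(t,x)=\mI_d\ \text{ for }|x|\leq R,
$$
for which the following holds. Let $X^{(1)},\dots,X^{(n)}$ be independent copies of the unique strong solution of
\begin{align}\label{Smooth}
\dif Y_t=\sqrt{2A(t,Y_t)}\,\dif W_t,\quad Y_0=0.
\end{align}
\begin{enumerate}[(i)]
\item There is a nonzero $h\in C_c((0,1)\times\mR^d)$ with $|h|<1$ such that both $(1+h)\mu_t$ and $(1-h)\mu_t$ are the marginals of weak solutions of \eqref{SDE}.
\item Equation \eqref{SDE} has a continuum of distinct solution laws that have the marginals $\mu_t$ and are not Markov.
\end{enumerate}
\end{theorem}

\begin{remark}
Each summand is pathwise unique and has a smooth positive density. For large $R$ its law is as close as we like to that of $\sqrt2W$ in total variation. By (ii), prescribing the marginals does not restore uniqueness.
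\end{remark}

In the next result, a \emph{time-homogeneous diffusion} is a process whose coefficients are Borel functions of $x$ alone and whose law comes from a time-homogeneous strong Markov family of weak solutions. Its initial law is arbitrary, and its own SDE need not be well-posed.

\begin{theorem}\label{Th2}
Equation \eqref{SDE} has a weak solution, unique in law, in each of the following cases:
\begin{enumerate}[(i)]
\item at least $d$ of the summands are uniformly elliptic time-homogeneous diffusions;
\item one summand is uniformly elliptic and has non-random coefficients that are uniformly H\"older continuous on $[0,1]\times\mR^d$.
\end{enumerate}
\end{theorem}

Case (ii) shows that the derivatives of $A$ in Theorem \ref{Th1} must be unbounded at infinity. The number $d$ in case (i) is optimal up to a logarithmic factor.

\begin{theorem}\label{Th3}
There is an absolute constant $c_*>0$ such that, if $2\leq n\leq c_*d/\log d$, the matrix $A$ in Theorem \ref{Th1} can be chosen independent of $t$.
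\end{theorem}

\begin{remark}
For time-homogeneous summands we do not settle the range $c_*d/\log d<n<d$. In particular, the case $n=2$, $d=3$ remains open. For time-dependent summands, Theorem \ref{Th1} covers every dimension and every number of summands for which a counterexample is possible.
\end{remark}

\subsection{Related Results and Our Contributions}
Equations of the form \eqref{SDE} go back to Krylov and Gy\"ongy \cite{Gy86}. Existence under integrability assumptions follows from \cite{BS13} or from the superposition principle \cite{Fi08,Tr16}. Brunick and Shreve \cite{BS13} give a degenerate example of non-uniqueness, obtain uniqueness when $a$ is assumed continuous and positive definite, and comment on the difficulty of finding conditions on the original process that ensure such regularity. Gaussian convolution supplies this regularity in \cite{PRS22,Zh25}, and Theorem \ref{Th2}(ii) is a simple variant of that idea. In \cite{BCR26}, the Markov property of superposition solutions is derived from a restricted uniqueness hypothesis.

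Nadirashvili \cite{Na97} showed that uniqueness in law can fail for measurable uniformly elliptic $a(x)$ when $d\geq3$; see also Safonov \cite{Sa99}. We borrow from them the idea of nested oscillations, but we do not use their examples. There the matrix is chosen freely, whereas here it must be the output of \eqref{Coef}. Laminates and the iterative correction of a linear system are standard tools of convex integration \cite{MS03,DS09,MS18}. Concentration of uniformly elliptic diffusions at exceptional times was found by Fabes and Kenig \cite{FK81}. Fixed-time integrability of time-homogeneous transition densities, which underlies Theorem \ref{Th2}(i), is classical \cite{FS84,Es00}.

The proofs of Theorems \ref{Th1} and \ref{Th3} have three ingredients.
\begin{itemize}
\item We construct an oscillating coefficient along which the error of an approximate second solution of the Fokker--Planck equation contracts uniformly.
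\item We construct another one that keeps a diffusion concentrated at each scale of these oscillations. Convolution with $n-1$ such diffusions preserves the contraction. Without time dependence, concentration costs each summand a fraction of order $(\log d)/d$ of its mass per generation. This is the origin of the bound in Theorem \ref{Th3}.
\item We place finitely many scales in each of a sequence of balls tending to infinity, so that $A$ is smooth. The sum can be near the origin while the summands lie in distant balls. The conditional expectation \eqref{Coef} therefore superposes all the scales in one bounded region.
\end{itemize}

\subsection{Organization of this Paper}
Section 2 proves Theorem \ref{Th2}. Section 3 develops a calculus for oscillating solutions of Fokker--Planck equations. Section 4 constructs the two coefficients described above. Section 5 proves Theorems \ref{Th1} and \ref{Th3}. The Appendix states the known results that we use.

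\subsection{Notations}
\begin{itemize}
\item We write $z=(z_0,\dots,z_d)=(t,x)$, $I=\{0,\dots,d\}$ and $\one=(1,\dots,1)\in\mR^I$. The circle $\mT=\mR/\mathbb Z$ is identified with $[-\frac12,\frac12)$.
\item Products, quotients, absolute values and inequalities in $\mR^I$ are componentwise. We put $\|\xi\|=\max_j|\xi_j|$ and $\osc\xi=\max_j\xi_j-\min_j\xi_j$.
\item For $\Lambda\geq1$, $\cC_\Lambda$ is the convex cone of all $F\in[0,\infty)^I$ with $\Lambda^{-1}F_0\leq F_j\leq\Lambda F_0$ for all $j$.
\item The symbol $*$ denotes convolution in the space variables only.
\end{itemize}

\section{Uniqueness by Convolution}

We begin with a criterion that involves only some of the summands.

\begin{lemma}\label{Le21}
Let $Y$ be the sum of some of the $X^{(i)}$, at least one of them uniformly elliptic. Let $a^Y$ be the matrix \eqref{Coef} of this partial sum. Suppose that $Y_t$ has a density $\rho(t,\cdot)>0$, and that $\rho$ and $a^Y\rho$ are bounded and continuous on $[\delta,1]\times\mR^d$ for each $\delta>0$. Then uniqueness in law holds for \eqref{SDE}.
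\end{lemma}

\begin{proof}
Let $Z$ be the sum of the other summands and $a^Z_t$ its bounded random diffusion matrix. By independence, as in \cite[Corollary 2.3]{Zh25},
$$
a(t,x)=\frac{\mE\big[(a^Y\rho)(t,x-Z_t)+a^Z_t\rho(t,x-Z_t)\big]}{\mE\rho(t,x-Z_t)}.
$$
The choice of version is irrelevant by Lemma \ref{LeA1}(i). The denominator is continuous and positive. Since the laws of $Z_t$ are tight, $a$ is continuous in $x$, uniformly in $t\in[\delta,1]$. By Lemma \ref{LeA4}(ii), the equation is well-posed from every $(s,x)$ with $s>0$.

Fix $T>0$ and $f\in C_b(\mR^d)$, and let $u(s,x)=\mE_{s,x}f(X_T)$. By Lemma \ref{LeA2}(i), $u$ is uniformly H\"older continuous on $(0,T/2]\times\mR^d$, so it extends continuously to $s=0$. Any solution started at time $0$ satisfies
$$
\mE f(X_T)=\lim_{s\downarrow0}\mE u(s,X_s)=\int u(0,x)\mu_0(\dif x).
$$
Thus its marginals are determined. Well-posedness from positive times then determines its law.
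\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
Existence follows from Lemma \ref{LeA4}(i). In case (ii), the parametrix method \cite[Chapters 1 and 2]{Fr64} gives a positive continuous transition density with a Gaussian upper bound. Hence Lemma \ref{Le21} applies to that summand.

In case (i), let $X^{(1)},\dots,X^{(d)}$ be the time-homogeneous summands and let $T_t$ be the semigroup of one of them. By Lemmas \ref{LeA2}(ii) and \ref{LeA1}(i), for bounded $f\geq0$ and $t\in[\delta,1]$,
$$
T_tf(x)\leq C_\delta\int_2^3T_sf(x)\dif s\leq C_\delta\|f\|_{L^d}.
$$
Applying Lemma \ref{LeA2}(i) to $T_\delta f$, we get
$$
|T_tf(x)-T_sf(x)|\leq C_\delta|t-s|^{\alpha/2}\|f\|_{L^d},\quad s,t\in[2\delta,1].
$$
By duality, $X^{(i)}_t$ has a density $\rho^{(i)}_t$, and $t\mapsto\rho^{(i)}_t$ is continuous from $(0,1]$ to $L^{d/(d-1)}$. The same is then true of $a^{(i)}\rho^{(i)}_t$. If $\Gamma$ has positive Lebesgue measure, Lemmas \ref{LeA2}(ii) and \ref{LeA1}(ii) give $T_t1_\Gamma\geq c_t\int_{t/4}^{t/2}T_s1_\Gamma\,\dif s>0$. So $\rho^{(i)}_t>0$ almost everywhere.

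By Young's inequality and approximation, $d$-fold convolution is a continuous multilinear map from $(L^{d/(d-1)})^d$ to $C_0(\mR^d)$. For $Y=X^{(1)}+\dots+X^{(d)}$, both $\rho$ and $a^Y\rho$ are finite sums of such convolutions, and $\rho>0$. Lemma \ref{Le21} completes the proof.
\end{proof}

\section{Oscillating Solutions of Fokker--Planck Equations}

From now on all drifts vanish and all diffusion matrices are diagonal. The \emph{flux} of a diffusion with density $\rho$ and matrix $\diag(A_1,\dots,A_d)$ is $F=(\rho,A_1\rho,\dots,A_d\rho)$. In terms of the flux, the Fokker--Planck equation has constant coefficients:
$$
\boxed{\sD F:=\sum_{j\in I}\sD_jF_j=0,\qquad\sD_0=-\partial_t,\quad\sD_j=\partial^2_{x_j}\ (j\geq1).}
$$
By \eqref{Coef}, the flux of a sum of two independent diffusions is $F\star G$, where
\begin{align}\label{Star}
(F\star G)_0=F_0*G_0,\qquad(F\star G)_j=F_j*G_0+F_0*G_j\quad(j\geq1).
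\end{align}
This product is bilinear, commutative and associative. Our goal is to find a flux $F$ and a nonzero scalar function $h$ such that $\sD(hF^{\star n})=0$.

\subsection{Profiles}
Fix a list of \emph{directions} $i_1,\dots,i_L\in I$. The variable $s_k\in\mT$ will describe an oscillation in the coordinate $z_{i_k}$. It is called \emph{spatial} if $i_k\neq0$. For a function on $\mT^L$, let $\sE_k$ denote its average over $s_{k+1},\dots,s_L$. Thus $\sE_0$ is the mean.

\begin{definition}
A profile is a smooth map $\bF:\mT^L\to\mR^I$ such that $\sE_k\bF_{i_k}$ does not depend on $s_k$, for each $k=1,\dots,L$.
\end{definition}

We define $\star$ for functions on $\mT^L$ by \eqref{Star}, convolving in the spatial variables and multiplying pointwise in the others. For functions of $(z,s)$ we also convolve in $x$.

\begin{lemma}\label{Le31}
If $\bF,\mathbf G$ are profiles, then so is $\bF\star\mathbf G$, and $\sE_k(\bF\star\mathbf G)=\sE_k\bF\star\sE_k\mathbf G$. The average of $\bF_0$ over all the spatial variables is the constant $\sE_0\bF_0$.
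\end{lemma}

\begin{proof}
If $i=i_L\neq0$, averaging in $s_L$ commutes with convolution. Moreover $(\bF\star\mathbf G)_i$ does not depend on $s_L$, because $\bF_i$ and $\mathbf G_i$ do not. If $i_L=0$, then $\bF_0$ and $\mathbf G_0$ do not depend on $s_L$, and the same two conclusions follow from \eqref{Star}. Induction on $L$ gives all the claims.
\end{proof}

For $\lambda\geq1$, put $\lambda_k=\lambda^{3^k}$ and $s^\lambda(z)=(\lambda_1z_{i_1},\dots,\lambda_Lz_{i_L})$. For a function $f(z,s)$, write $[f]_\lambda(z)=f(z,s^\lambda(z))$. The next lemma turns profiles into exact solutions.

\begin{lemma}\label{Le32}
\begin{enumerate}[(i)]
\item Let $\mathbf U(z,s)$ be smooth, with $\mathbf U(z,\cdot)$ a profile of mean zero that vanishes for $z$ outside a compact set $Q$. There are smooth $U^\lambda$ supported in $Q$ such that $\sD U^\lambda=0$ and, as $\lambda\to\infty$,
$$
U^\lambda-[\mathbf U]_\lambda\to0\ \text{ uniformly},\qquad U^\lambda\to0\ \text{ in distributions}.
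$$
If all directions are spatial, the same holds for functions independent of $t$, with $Q\subset\mR^d$.
\item Let $f_1,\dots,f_n$ be smooth functions of $(z,s)$ that decrease rapidly in $x$ together with their derivatives, uniformly in $s$ and in $t\in[\frac14,\frac34]$. Then, uniformly on $[\frac14,\frac34]\times\mR^d$,
$$
[f_1]_\lambda*\dots*[f_n]_\lambda-[f_1*\dots*f_n]_\lambda\to0.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to treat each difference $\Phi=\sE_k\mathbf U-\sE_{k-1}\mathbf U$. Let $i=i_k$. Then $\Phi_i=0$, and $\Phi$ has mean zero in $s_k$. Let $\Psi_j$ be the solution, of mean zero in $s_k$, of $-\partial_{s_k}\Psi_j=\Phi_j$ if $i=0$ and of $\partial_{s_k}^2\Psi_j=\Phi_j$ otherwise. Put $\psi_j=\lambda_k^{-1}[\Psi_j]_\lambda$ in the first case and $\psi_j=\lambda_k^{-2}[\Psi_j]_\lambda$ in the second. Define
$$
U_j=\sD_i\psi_j\quad(j\neq i),\qquad U_i=-\sum_{j\neq i}\sD_j\psi_j.
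$$
Then $\sD U=0$. Only derivatives in $z_i$ act on $s_k$, so $U-[\Phi]_\lambda=O(\lambda_{k-1}^2/\lambda_k)\to0$. Since $\psi_j\to0$ uniformly, $U\to0$ in distributions.

(ii) Expand each factor in its Fourier series in $s$. The terms in which all factors have the same spatial Fourier index add up to $[f_1*\dots*f_n]_\lambda$. Any other term contains two factors whose frequencies in $x$ differ by a vector tending to infinity. Their convolution tends to zero uniformly, by integration by parts. Dominated convergence for the series finishes the proof.
\end{proof}

\subsection{Extensions}
Suppose that $B>0$ and $V$ both solve $\sD=0$, and write $V=\xi B$. Then $V$ has the desired form $hB$ exactly when $\osc\xi=0$. When $B$ is replaced by an oscillating flux, we try to replace $V$ in such a way that $\osc\xi$ decreases.

Let $\bB$ be a positive profile. An \emph{extension} of $\xi\in\mR^I$ along $\bB$ is a smooth map $\Xi:\mT^L\to\mR^I$ such that $\Xi\bB$ is a profile with mean $\xi\,\sE_0\bB$. We build extensions one variable at a time. Freeze $s_1,\dots,s_{k-1}$, let $i=i_k$, and consider the probability densities on $\mT$ given by
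$$
\nu_j(s_k):=\sE_k\bB_j/\sE_{k-1}\bB_j,\qquad\nu_i\equiv1.
$$
If $\xi$ is the current vector, we may pass to any smooth $\xi'(s_k)$ such that
\begin{align}\label{Step}
\xi'_i\equiv\xi_i,\qquad\int_\mT\xi'_j\nu_j=\xi_j\quad(j\in I).
\end{align}
After $L$ such steps we have an extension. Two solutions of \eqref{Step} will be used.

\smallskip\noindent{\sf Transfer.} For a nonzero smooth $\chi:\mT\to[0,1]$, set
\begin{align}\label{Transfer}
\xi'_j=\xi_i+(\xi_j-\xi_i)\frac{\chi}{\int\chi\nu_j}.
\end{align}

\smallskip\noindent{\sf Splitting.} Fix $\eps=10^{-3}$ for the rest of the paper. Let $\chi_l:\mT\to[0,1]$, $l\neq i$, be smooth functions with disjoint supports such that
\begin{align}\label{Mass}
\int\chi_l\nu_l\geq1-5\eps.
\end{align}
For a parameter $\varkappa\in\{\frac12,1\}$, let $v^l\in\mR^I$ have entry $0$ at $i$, entry $1$ at $l$, and entry $\varkappa$ elsewhere. Set
\begin{align}\label{Split}
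\xi'=\xi_i\one+\sum_{l\neq i}c_l\chi_lv^l.
\end{align}
Then \eqref{Step} is a linear system for $(c_l)$ with matrix $(v^l_j\int\chi_l\nu_j)_{j,l\neq i}$. By \eqref{Mass}, this matrix is within $10\eps$ of the identity in the $\ell^\infty$ operator norm. Hence the system has a unique solution, and
\begin{align}\label{Cl}
|c_l-(\xi_l-\xi_i)|\leq11\eps\|\xi-\xi_i\one\|.
\end{align}

Both operations are linear in $\xi$, fix the multiples of $\one$, and produce a multiple of $\one$ outside the supports of the cutoffs. We use an operation at the later variables only where the earlier ones lie in these supports, and keep the vector unchanged elsewhere. The linear systems remain invertible on a neighborhood of the supports. The resulting $\Xi$ is therefore smooth, also in any parameter on which $\bB$ depends smoothly.

\section{A Contraction That Survives Convolution}

We treat two cases together:
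$$
\boxed{\text{Case I: }d,n\geq2.\qquad\text{Case II: }2\leq n\leq c_*d/\log d,\text{ and all directions are spatial.}}
$$
The aim of this section is the following result. It is essential that $\Lambda$ and $K$ do not depend on $N$.

\begin{proposition}\label{Pr41}
In each case there are $\Lambda\geq1$ and a nondecreasing function $K:[1,\infty)\to[1,\infty)$ with the following property. For every $N\in\mathbb N$ there are $\cC_\Lambda$-valued profiles $\bD,\bP$, with a common list of directions and $\sE_0\bD_0=\sE_0\bP_0=1$, such that
$$
\bH:=\bD\star\bP^{\star(n-1)}
$$
satisfies the following. If $M\geq1$ and $\bB$ is a profile with $\bB\geq M^{-1}\one$ and $\|\bB-\bH\|\leq M$, then every $\xi\in\mR^I$ has an extension $\Xi$ along $\bB$ with
\begin{align}\label{Gain}
\|\Xi-\xi\|\leq K(M)\osc\xi,\qquad\osc\Xi\leq K(M)(2/3)^N\osc\xi.
\end{align}
For fixed $M$, the extension is linear in $\xi$ and smooth in any parameter on which $\bB$ depends smoothly.
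\end{proposition}

\subsection{The Contracting Profile}
In this subsection $C,c,c_1$ are absolute constants. Fix distinct $p,q,r\in I$, and use five variables with directions
$$
(i_1,\dots,i_5)=(q,r,p,q,r).
$$
Let $\delta_1=\delta_2=\eps/40$ and $\delta_3=\delta\leq c_1d^{-2}$, where $c_1$ is small. For $k\leq3$, choose smooth cutoffs $\chi^k_l:\mT\to[0,1]$, $l\in I$, with disjoint supports in $(-\delta_k,\delta_k)$, and smooth probability densities $w^k_l$ such that
\begin{gather*}
\int\chi^k_lw^k_l\geq1-\eps,\qquad w^k_l\geq\frac{\eps}{10\delta_k}\geq4\ \text{ on }[-3\delta_k,3\delta_k],\\
\eps/10\leq w^k_l\leq Cd/\delta_k,\qquad|(w^k_l)'|\leq C(d/\delta_k)^2.
\end{gather*}
For instance, put mass $1-\eps$ on an interval of length $c\delta_k/d$ where $\chi^k_l=1$, spread mass $9\eps/10$ over $[-4\delta_k,4\delta_k]$, and spread the rest uniformly. Define
$$
W_j=\prod_{k\leq3,\ i_k\neq j}w^k_j(s_k),\qquad\Pi_\theta=\{|s_k|\leq\theta\delta_k,\ k=1,2,3\}.
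$$
On $\Pi_3$ we have $16\leq W_p\leq Cd^2$, and $W_j\geq\eps/(10\delta)$ for $j\neq p$. So $W_j\geq W_p$ there if $c_1$ is small enough.

The last two variables serve to equalize the components. Let $\psi(s_1,s_2,s_3)$ be a rescaled product cutoff, equal to $1$ on $\Pi_2$ and supported in $\Pi_3$, and set $u_j=(W_p/W_j)^\psi\in(0,1]$. Fix a smooth probability density $f$ supported in $\{|s|\leq\eps/8\}$. Fix a smooth $\phi:\mT\to[0,1]$ that vanishes on this set and equals $1$ for $|s|\geq\eps/4$. For $u\in(0,1]$,
$$
\Omega(u,s):=u^{\phi(s)}+f(s)\Big(1-\int_\mT u^\phi\Big)
$$
is a positive probability density in $s$, and it equals $u$ for $|s|\geq\eps/4$. Put
$$
D_j=W_j\,\Omega(u_j,s_4)\quad(j\neq q),\qquad D_q=W_q\,\Omega(u_q,s_5).
$$
Then $D$ is a positive profile with mean $\one$, $\sE_3D=W$ and $D_p=W_p$. Moreover,
\begin{align}\label{Iso}
D=W_p\one\quad\text{on }\Pi_2\cap\{|s_4|,|s_5|\geq\eps/4\}.
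\end{align}
Since $|u\partial_u\log\Omega|\leq C$ and $|\partial_s\log\Omega|\leq C(1+|\log u|)$, we also have
\begin{align}\label{LogDer}
|\partial_{s_k}\log D_j|\leq Cd^2\log(1/\delta)\quad(k\neq3),\qquad|\partial_{s_3}\log D_j|\leq Cd^2\delta^{-2}.
\end{align}
Let
$$
G:=\Pi_1\cap\{|s_4|,|s_5|\geq\eps\}\subset\mT^5.
$$

\begin{lemma}\label{Le42}
Let $\bB$ be a positive profile with $|\bB-D|\leq\eps(D+\one)$. Every $\xi$ has an extension $\Xi$ along $\bB$ such that
$$
\|\Xi-\xi\|\leq15\osc\xi,\qquad\osc\Xi\leq\tfrac23\,1_G\osc\xi.
$$
\end{lemma}

\begin{proof}
We may assume $\osc\xi=1$. The hypothesis is preserved by each $\sE_k$. Hence $|\sE_k\bB_j/\sE_kD_j-1|\leq2\eps$ wherever $\sE_kD_j\geq1$. Let $k\leq3$, $j\neq i_k$, and $|s_l|\leq\delta_l$ for all $l\leq k$. Then $\nu_j\geq(1-4\eps)w^k_j$, so \eqref{Mass} holds for the cutoffs $\chi^k_l$. We apply three splittings, with parameters $\frac12,\frac12,1$, and call the results $\xi^1,\xi^2,\xi^3$.

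The first has direction $q$. The entries $v^l_p$ and $v^l_r$ lie in $\{\frac12,1\}$, so \eqref{Split} and \eqref{Cl} give
$$
\osc\xi^1\leq1+11\eps,\qquad|\xi^1_p-\xi^1_r|\leq\tfrac12(1+11\eps).
$$
The second has direction $r$. On the support of $\chi^2_l$ with $l\neq p$ we have $v^l_p=\frac12$, and therefore
$$
\|\xi^2-\xi^2_p\one\|\leq\tfrac12|c_l|\leq\tfrac12(1+11\eps)^2.
$$
On the support of $\chi^2_p$,
$$
\|\xi^2-\xi^2_p\one\|\leq|c_p|\leq|\xi^1_p-\xi^1_r|+11\eps\osc\xi^1.
$$
Both bounds are less than $0.52$. The third splitting has direction $p$, so $\osc\xi^3\leq0.52(1+11\eps)<0.53$. Since its parameter is $1$, all the entries of $\xi^3$ other than $\xi^3_p$ are equal.

In $s_4$ and $s_5$ we apply \eqref{Transfer}, with $\chi$ supported in $\{|s|\geq\eps\}$ and $\int\chi\geq1-3\eps$. Only the entry $p$ changes. On $\Pi_1$, $D_p\geq1$ does not depend on $s_4,s_5$, so $\nu_p\geq1-4\eps$. Each of these two steps therefore multiplies the oscillation by at most $(1-7\eps)^{-1}$. The final oscillation is less than $2/3$ and vanishes outside $G$. Each of the five steps changes the vector by at most $3$.
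\end{proof}

Choose a smooth $\chi_*:\mT^5\to[0,1]$ that is supported in the set in \eqref{Iso} and equals $1$ on $\Pi_{3/2}\cap\{|s_4|,|s_5|\geq\eps/2\}$. Put $\alpha=\chi_*D_0$. If $\Lambda_0$ is such that $D$ takes values in $\cC_{\Lambda_0}$, then
\begin{align}\label{DeadD}
D-\alpha\one=(1-\chi_*)D\in\cC_{\Lambda_0}.
\end{align}
The next generation of oscillations will be placed on the part $\alpha\one$.

\subsection{The Concentrating Profile}
Let $\eta=\eps/20$. We use generations $g=1,2,\dots$, each with its own five variables. The remaining parameters are a width $\varrho$, a factor $\ell\leq1$, and vectors $\pi_g\in(0,\infty)^I$, where $\pi_1=(1,\kappa_0,\dots,\kappa_0)$ and $\kappa_0$ is chosen last. Set $\varrho_3=\varrho^2$ and $\varrho_k=\varrho$ for $k\neq3$.

\smallskip\noindent{\sf Case I.} In every generation take $(p,q,r)=(0,1,2)$ and $\pi_g=\pi_1$. Take $\ell=1$ and $\delta=\varrho^2/4$, with $\varrho$ small depending on $d$ and $n$.

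\smallskip\noindent{\sf Case II.} Let $d'=\lfloor d/3\rfloor$. As $g$ increases, let $(p,q,r)$ run cyclically through $(1,2,3),\dots,(3d'-2,3d'-1,3d')$. Take
$$
\delta=c_1d^{-2},\qquad\varrho=c_2d^{-7},\qquad\ell=\varrho^{2/d'},
$$
with a small absolute constant $c_2$. To obtain $\pi_{g+1}$ from $\pi_g$, multiply the entries $p,q,r$ of generation $g$ by $\varrho^2$, and then multiply the entries $1,\dots,3d'$ by $1/\ell$. The sequence $(\pi_g)$ has period $d'$.

\smallskip
In Case I the variable $s_3$ is not spatial, and $\varrho\log(1/\delta)\to0$ as $\varrho\to0$. In Case II we have $n\leq d$. By \eqref{LogDer}, we can therefore arrange the following in both cases:
\begin{align}\label{Shift}
\begin{array}{c}
\text{shifting each spatial }s_k\text{ by at most }n\varrho_k\text{ changes }\log D_j\\
\text{by at most }\eta/8\text{ and moves }G\text{ into }\{\chi_*=1\}.
\end{array}
\end{align}
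Since $\log(1/\ell)\leq C(\log d)/d$ in Case II, a small absolute constant $c_*$ ensures that
\begin{align}\label{Loss}
\ell^{n-1}\geq1-\eta.
\end{align}

Let $\tau>0$ be small. For $k=1,\dots,5$, let $\omega_k$ be a smooth positive probability density that equals $1/\varrho_k$ for $|s|\leq(1-\tau)\varrho_k/2$. Let $\tilde\chi:\mT^5\to[0,1-\tau]$ be smooth, supported in the product of these intervals, and equal to $1-\tau$ when $|s_k|\leq(1-2\tau)\varrho_k/2$ for all $k$. In generation $g$, define
$$
P_j=(\pi_g)_j\prod_{k:\,i_k\neq j}\omega_k(s_k),\qquad\beta=\ell\tilde\chi P_0.
$$
Then $P$ is a positive profile with mean $\pi_g$. Let $\varpi_j=\varrho^2$ for $j\in\{p,q,r\}$ and $\varpi_j=1$ otherwise. On the support of $\tilde\chi$ we have $P_j/P_0=(\pi_g)_j\varpi_j/\varpi_0\geq\ell(\pi_{g+1})_j$. Consequently,
\begin{align}\label{DeadP}
P-\beta\pi_{g+1}\geq(1-\tilde\chi)P>0.
\end{align}
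Finally, put
$$
H=D\star P^{\star(n-1)},\qquad\gamma=\alpha*\beta^{*(n-1)}.
$$

\begin{lemma}\label{Le43}
If first $\tau$ and then $\kappa_0$ are chosen small enough, the following hold in every generation.
\begin{enumerate}[(i)]
\item In each of $P$, $\pi_g$ and $P-\beta\pi_{g+1}$, the entries $j\geq1$ are at most $\eta/(2n\Lambda_0)$ times the entry $0$.
\item $|H-D|\leq\eta D$.
\item On $G$ we have $\gamma\geq(1-3\eta)D_0\geq2$. In Case I, also $(\Lambda_0+1)(H_0-\gamma)\leq\eta$ on $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only finitely many different generations occur. The entries $j\geq1$ in (i) are proportional to $\kappa_0$, and the entries $0$ are positive and independent of $\kappa_0$. This proves (i).

The function $P_0$ is a probability density in the spatial variables. Up to a mass $5n\tau$, the density $P_0^{*(n-1)}$ is carried by the shifts in \eqref{Shift}. For small $\tau$ we get $|D_j*P_0^{*(n-1)}-D_j|\leq\eta D_j/4$. By (i) and $D_0\leq\Lambda_0D_j$, the other terms of $H_j$ add at most $\frac\eta2D_j*P_0^{*(n-1)}$. This proves (ii).

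The spatial $L^1$ norm of $\ell P_0-\beta$ is $O(\tau)$. In Case I this holds for $|s_3|\leq\delta=\varrho^2/4$, which is all that is needed on $G$. Since $\alpha=D_0$ on $\{\chi_*=1\}$, \eqref{Shift} shows that $\gamma-\ell^{n-1}H_0\to0$ uniformly on $G$ as $\tau\to0$. Now (iii) follows from (ii), \eqref{Loss}, the bound $D_0\geq16$ on $G$, and the fact that $\ell=1$ in Case I.
\end{proof}

\subsection{Iteration}
A superscript $g$ now marks the objects of generation $g$, viewed as functions of $s_{5g-4},\dots,s_{5g}$.

\begin{proof}[Proof of Proposition \ref{Pr41}]
{\it Step 1: the profiles.} Define
\begin{align}\label{Cascade}
\begin{split}
\bD&=\sum_{g=1}^N\alpha^1\cdots\alpha^{g-1}(D^g-\alpha^g\one)+\alpha^1\cdots\alpha^N\one,\\
\bP&=\sum_{g=1}^N\beta^1\cdots\beta^{g-1}(P^g-\beta^g\pi_{g+1})+\beta^1\cdots\beta^N\pi_{N+1}.
\end{split}
\end{align}
By \eqref{DeadD}, \eqref{DeadP} and periodicity in $g$, all terms lie in one cone $\cC_\Lambda$ that does not depend on $N$. Regrouping gives
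$$
\bD=\one+\sum_g\alpha^1\cdots\alpha^{g-1}(D^g-\one),\qquad
\bP=\pi_1+\sum_g\beta^1\cdots\beta^{g-1}(P^g-\pi_g).
$$
So $\bD$ and $\bP$ are profiles with means $\one$ and $\pi_1$, and applying $\sE_{5k}$ amounts to replacing $N$ by $k$.

{\it Step 2: their convolution.} Let $k<N$ and $\Gamma_k=\gamma^1\cdots\gamma^k$. We claim that, when the first $5k$ variables lie in $G^k=G\times\dots\times G$,
\begin{align}\label{Main}
\Gamma_k\geq2^k,\qquad0\leq\sE_{5k+5}\bH-\Gamma_kH^{k+1}\leq10\eta\Gamma_k\one.
\end{align}
The first inequality follows from Lemma \ref{Le43}(iii). For the second we may take $N=k+1$, by Lemma \ref{Le31}. In each line of \eqref{Cascade} the last two terms then combine, to $\alpha^1\cdots\alpha^kD^{k+1}$ and $\beta^1\cdots\beta^kP^{k+1}$ respectively. Expand $\bH$, and group the products by the smallest $g\leq k$ for which some factor contributes its $g$-th term. This gives
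$$
\bH=\Gamma_kH^{k+1}+\sum_{g=1}^k\Gamma_{g-1}J^g,\qquad J^g\geq0.
$$
Each product in $J^g$ has a factor that does not depend on the generations after $g$. The other factors may therefore be averaged over the spatial variables of those generations. By Lemma \ref{Le31}, $J^g_0=H^g_0-\gamma^g$.

In Case I, \eqref{DeadD} and Lemma \ref{Le43}(i) give $J^g_j\leq(\Lambda_0+1)J^g_0$, which is at most $\eta$ on $G$. In Case II all variables are spatial, so the averages are means and
$$
J^g=H^g-\gamma^g\big(\one\star\pi_{g+1}^{\star(n-1)}\big)\leq H^g-\gamma^g\one.
$$
On $G$ this is at most $4\eta D_0^g\one$, by \eqref{Iso} and Lemma \ref{Le43}. In both cases $J^g\leq5\eta\gamma^g\one$ on $G$. Since $\sum_{g\leq k}\Gamma_g\leq2\Gamma_k$ on $G^k$, the claim follows.

{\it Step 3: the extension.} Let $k_0=\lceil\log_2(M/\eta)\rceil$. In the first $\min(k_0,N)$ generations we apply transfers, with fixed cutoffs supported in the arcs that define $G$. The averages of $\bB$ that occur are bounded below by $M^{-1}$ and above by a constant independent of $N$. Hence the resulting vector differs from $\xi$ by at most $C(M)\osc\xi$. If $N\leq k_0$, this proves \eqref{Gain}. Otherwise, note that the oscillation of this vector vanishes outside $G^{k_0}$.

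For $k_0\leq k<N$, \eqref{Main} and Lemma \ref{Le43}(ii) show that on $G^k$,
$$
\big|\Gamma_k^{-1}\sE_{5k+5}\bB-D^{k+1}\big|\leq\eta D^{k+1}+(10\eta+2^{-k}M)\one\leq\eps(D^{k+1}+\one).
$$
So Lemma \ref{Le42} applies in generation $k+1$. It multiplies the oscillation by at most $2/3$ and confines it to $G^{k+1}$. The changes of the vector are bounded by a geometric series, and \eqref{Gain} follows.
\end{proof}

\section{Construction of the Diffusions}

Case I will give Theorem \ref{Th1} and Case II will give Theorem \ref{Th3}. Let $\Lambda$ and $K$ be as in Proposition \ref{Pr41}.

\begin{proposition}\label{Pr51}
There is a smooth diagonal $A$, independent of $t$ in Case II, with $(16\Lambda)^{-1}\mI_d\leq A\leq16\Lambda\mI_d$ and $A=\mI_d$ for $|x|\leq R$, such that the flux $F$ of \eqref{Smooth} satisfies
$$
\sD(hF^{\star n})=0
$$
in distributions, for some nonzero continuous $h$ with $|h|\leq\frac34$ and compact support in $O:=(\frac14,\frac34)\times\{|x|<\frac12\}$.
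\end{proposition}

\begin{proof}
For $m\geq1$, let $y_m=(R+10m)e_1$ if $m$ is odd and $y_m=(R+10m)e_2$ if $m$ is even. Take a smooth $\varphi:\mR^d\to[0,1]$ with $\{\varphi>0\}=\{|x|<1/n\}$, and put
$$
\varphi_m=\varphi(\cdot+(n-1)y_m),\qquad\tilde\varphi_m=\varphi(\cdot-y_m).
$$
These functions have disjoint supports. In Case I, fix $\zeta\in C^\infty_c((0,1);[0,1])$ equal to $1$ on $[\frac14,\frac34]$. In Case II, let $\zeta\equiv1$. Let $\kappa=1/(8\Lambda^2)$.

{\it Step 1: the induction.} We construct diagonal matrices $A^m\in C_b^\infty$, starting from $A^1=\mI_d$. Let $F^m$ be the flux of the corresponding diffusion started at $0$, and let $B^m=(F^m)^{\star n}$. For $t>0$ these functions are positive, smooth, and rapidly decreasing in $x$ with their derivatives. Define
\begin{gather*}
\vartheta_m=\kappa\zeta(\varphi_m+\varphi_{m+1})F^m_0,\qquad
\tilde\vartheta_m=\kappa\zeta(\tilde\varphi_m+\tilde\varphi_{m+1})F^m_0,\\
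\sigma_m=n\,\vartheta_m*\tilde\vartheta_m^{*(n-1)},\qquad M_m=2^{n+4}\Lambda\sup_O(B^m_0/\sigma_m).
\end{gather*}
Since $\sigma_m>0$ on $\bar O$, the number $M_m$ is finite. We maintain three properties.
\begin{enumerate}[(a)]
\item $A^{m+1}=A^m$ outside the supports of $\vartheta_m$ and $\tilde\vartheta_m$. Thus each point is modified at most twice. At a point modified $l$ times, the flux lies in $\cC_{4^l\Lambda}$.
\item In Case II, $A^m=\diag(S^m_j/S^m_0)$ for a smooth $S^m:\mR^d\to(0,\infty)^I$ that solves $\sD S^m=0$ and equals $\one$ outside a compact set.
\item There are $V^m\in C_c^\infty(O;\mR^I)$, with a common compact support and $\sD V^m=0$, such that $\xi^m:=V^m/B^m$ satisfies
\begin{align}\label{Ind}
K(M_m)\sup\osc\xi^m\leq2^{-m-2},\qquad\int V^m_0V^1_0\,\dif z>\frac12\int(V^1_0)^2\dif z,
\end{align}
as well as $\sup\|\xi^1\|\leq\frac14$ and $\sup\|\xi^{m+1}-\xi^m\|\leq2^{-m-1}$.
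\end{enumerate}
To start, take $S^1=\one$ and $V^1=(\partial_{x_1}^2\psi,\partial_t\psi,0,\dots,0)$, where $\psi\in C_c^\infty(O)$ is nonzero and small in $C^2$.

Suppose that stage $m$ has been constructed. We drop the index $m$ from $F,B,S,V,\xi,\vartheta,\tilde\vartheta,\sigma$. Let $\bD,\bP,\bH$ be given by Proposition \ref{Pr41}, with $N$ to be chosen in Step 4. The symbol $o(1)$ refers to uniform convergence as $\lambda\to\infty$ with $N$ fixed.

{\it Step 2: the new coefficient.} Put
$$
F^\circ=F-\vartheta\,\sE_0\bD-\tilde\vartheta\,\sE_0\bP,\qquad
\bF(z,s)=F^\circ(z)+\vartheta(z)\bD(s)+\tilde\vartheta(z)\bP(s).
$$
At a point that is being modified, $F\in\cC_{\Lambda'}$ with $\Lambda'\in\{\Lambda,4\Lambda\}$. The choice of $\kappa$ gives $F/2\leq F^\circ\leq F$. Hence $F^\circ$ and $\bF$ lie in $\cC_{2\Lambda'}$ there.

In Case I, apply Lemma \ref{Le32}(i) to $\bF-F$ and set $F^{m+1}=F+U^\lambda$. For large $\lambda$ this vector is positive, and it lies in $\cC_{4\Lambda'}$ at the modified points. Define $A^{m+1}=\diag(F^{m+1}_j/F^{m+1}_0)$. By uniqueness for the Fokker--Planck equation with $C^\infty_b$ coefficients, $F^{m+1}$ is the flux of the corresponding diffusion.

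In Case II, $F=uS$ with a positive scalar function $u(t,x)$, and $\mathbf S:=\bF/u$ does not depend on $t$. Apply Lemma \ref{Le32}(i) to $\mathbf S-S$, set $S^{m+1}=S+U^\lambda$, and define $A^{m+1}$ by (b). Again (a) holds for large $\lambda$. The functions $S^{m+1}$ are bounded above and below uniformly in large $\lambda$, and they converge weakly to $S$. Write $F^{m+1}=u^\lambda S^{m+1}$. By Lemma \ref{LeA3}, the $u^\lambda$ are uniformly bounded and equicontinuous on $[t_0,1]\times\mR^d$ for each $t_0>0$. Also $\int|x|^2F^{m+1}_0\dif x\leq Ct$. Hence every sequence of $u^\lambda$ has a subsequence converging uniformly on these strips. If $\bar u$ is a limit, then $\sD(\bar uS)=0$, and $\bar uS_0$ is a probability density that tends to $\delta_0$ as $t\downarrow0$. Uniqueness for the coefficient $A^m$ gives $\bar u=u$.

In both cases we conclude that
\begin{align}\label{TwoScale}
F^{m+1}=[\bF]_\lambda+o(1)\quad\text{on }[\tfrac14,\tfrac34]\times\mR^d.
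\end{align}

{\it Step 3: the new sum.} The functions $F^{m+1}$ and $[\bF]_\lambda$ are bounded in $L^1(\dif x)$. So \eqref{TwoScale} and Lemma \ref{Le32}(ii) give
\begin{align}\label{NewB}
B^{m+1}=[\bB]_\lambda+o(1)\quad\text{on }O,\qquad\bB:=\bF^{\star n}.
\end{align}
For each $z$, $\bB(z,\cdot)$ is a profile with mean $B(z)$.

Expand $\bF^{\star n}$, and consider first the terms with no factor $F^\circ$. Suppose that $\varphi_m,\tilde\varphi_m,\varphi_{m+1},\tilde\varphi_{m+1}$ are used $k,\tilde k,k',\tilde k'$ times. Such a term is supported within distance $1$ of
$$
(\tilde k-(n-1)k)y_m+(\tilde k'-(n-1)k')y_{m+1}.
$$
As $y_m\perp y_{m+1}$, it vanishes on $O$ unless both coefficients are zero. Since $k+\tilde k+k'+\tilde k'=n$, this forces $k+k'=1$. On $O$ these terms therefore add up to $\sigma\bH$. The sum $\bR$ of the remaining terms is at least $(F^\circ)^{\star n}$. By Lemma \ref{Le31}, its entry $0$ does not depend on $s$. Thus, on $O$,
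\begin{align}\label{Decomp}
\bB=\sigma\bH+\bR,\qquad\bR_0=B_0-\sigma,\qquad2^{-n}B\leq\bR\leq16n\Lambda B_0\one.
\end{align}
In particular $\sigma\leq B_0$, and $\bB/\sigma$ satisfies the hypotheses of Proposition \ref{Pr41} with $M=M_m$.

{\it Step 4: a bound for $M_{m+1}$ that does not depend on $N$.} Define
$$
\sigma'=n\kappa^{2n}(\varphi_{m+1}^2F_0)*(\tilde\varphi_{m+1}^2F_0)^{*(n-1)},\qquad M'=2^{n+5}\Lambda\sup_O(B_0/\sigma')<\infty.
$$
These depend only on stage $m$. For $t\in[\frac14,\frac34]$,
$$
\bF_0\geq\kappa\varphi_{m+1}F_0(1+\bD_0),\qquad\bF_0\geq\kappa\tilde\varphi_{m+1}F_0(1+\bP_0).
$$
Keep only $\varphi_{m+1}$ and $\tilde\varphi_{m+1}$ in the definition of $\sigma_{m+1}$. Then \eqref{TwoScale} and Lemma \ref{Le32}(ii) give
$$
\sigma_{m+1}\geq\sigma'\,[1+\bH_0]_\lambda+o(1)\quad\text{on }O.
$$
By \eqref{NewB} and \eqref{Decomp}, $B^{m+1}_0\leq B_0[1+\bH_0]_\lambda+o(1)$. Hence, whatever $N$ is, $M_{m+1}\leq M'$ for all large $\lambda$. We now fix $N$ so that
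$$
K(M')(2/3)^N\leq2^{-m-4}.
$$

{\it Step 5: the new second solution.} For $z\in O$, let $\Xi(z,\cdot)$ be the extension of $\xi(z)$ along $\bB(z,\cdot)/\sigma(z)$ given by Proposition \ref{Pr41}. By \eqref{Gain} and \eqref{Ind},
$$
\|\Xi-\xi\|\leq2^{-m-2},\qquad K(M')\osc\Xi\leq2^{-m-4}.
$$
The profiles $\Xi\bB-V$ depend smoothly on $z$, have mean zero, and vanish outside the support of $V$. Apply Lemma \ref{Le32}(i) to them, with the same $\lambda$, and add the result to $V$ to obtain $V^{m+1}$. Then $\sD V^{m+1}=0$, $V^{m+1}=[\Xi\bB]_\lambda+o(1)$, and $V^{m+1}\to V$ in distributions. Since $\bB$ is bounded below on $O$, \eqref{NewB} gives $\xi^{m+1}=[\Xi]_\lambda+o(1)$. For a sufficiently large $\lambda$, properties (a)--(c) hold at stage $m+1$.

{\it Step 6: the limit.} On each compact set the sequence $A^m$ is eventually constant. Its limit $A$ is therefore smooth, and it has the stated bounds. The diffusions with coefficients $A^m$ and $A$, driven by the same Brownian motion, coincide until they leave a ball whose radius tends to infinity with $m$. As the coefficients are uniformly bounded, $F^m\to F$ in $L^1(\dif x)$ uniformly in $t\in(0,1]$, where $F$ now denotes the flux of \eqref{Smooth}. Thus $B^m\to F^{\star n}$ in the same sense.

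By (c), $\xi^m$ converges uniformly to $h\one$, where $h$ is continuous, has compact support in $O$, and satisfies $|h|\leq\frac34$. Hence $V^m\to hF^{\star n}$ in $L^1$, and $\sD(hF^{\star n})=0$. The second inequality in \eqref{Ind} shows that $h\not\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{Th1} and \ref{Th3}]
Take $A,F,h$ from Proposition \ref{Pr51} and let $B=F^{\star n}$. Then $\mu_t=B_0(t,x)\dif x$ for $t>0$, $b=0$ and $a=\diag(B_j/B_0)$.

(i) Since $\sD(hB)=0$ and $h$ has compact support, $\int h\,\dif\mu_t=0$ for all $t$. So $(1\pm h)\mu_t$ are weakly continuous probability solutions of the Fokker--Planck equation of \eqref{SDE}, with initial value $\delta_0$. By Lemma \ref{LeA4}(i), they are the marginals of solution laws $\mP^\pm$.

(ii) Let $E$ be the event that the first coordinate of $X_{1/8}$ is positive, so that $0<\mP^+(E)<1$. Choose a jointly measurable version of $e(t,x)=\mP^+(E\,|\,X_t=x)$ for $t\in(\frac18,\frac14)$. Conditioned on $E$, the process after time $\frac18$ is a uniformly elliptic It\^o process that spends no time in $\{e=0\}$. By Lemma \ref{LeA1}(ii), this set has Lebesgue measure zero. The same holds for $\{e=1\}$. We can therefore fix $t_1\in(\frac18,\frac14)$ such that $0<e(t_1,X_{t_1})<1$ almost surely. Put $U=1_E-e(t_1,X_{t_1})$.

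Let $\mP^\pm_x$ be the conditional law of the path after $t_1$ under $\mP^\pm$, given $X_{t_1}=x$. For $\theta\in(0,1]$, define $\mP_\theta$ as follows. Up to time $t_1$ follow $\mP^+$. Then follow $\mP^\pm_{X_{t_1}}$ with conditional probability $(1\pm\theta U)/2$. This concatenation solves the martingale problem of \eqref{SDE}. Its marginals are $\mu_t$, because $\mE[U|X_{t_1}]=0$ and $h=0$ up to time $\frac14$. For any bounded functional $\Phi$ of the path after $t_1$,
$$
\mE_\theta[U\Phi\,|\,X_{t_1}=x]=\frac\theta2\,e(t_1,x)\big(1-e(t_1,x)\big)\big(\mP^+_x(\Phi)-\mP^-_x(\Phi)\big).
$$
The laws $\mP^\pm$ have the same marginal at $t_1$ and different marginals at some later time. So for a suitable $\Phi$ the last factor is nonzero on a set of positive $\mu_{t_1}$-measure. It follows that the laws $\mP_\theta$ are distinct. None of them is Markov, since the Markov property would make the left-hand side vanish.
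\end{proof}

\section{Appendix}

We collect the known results used above. In the first two lemmas the drift is bounded and the diffusion matrix is bounded and uniformly elliptic. The constants depend only on $d$, on these bounds, and on the indicated parameters.

The first lemma contains Krylov's estimates \cite[Chapter 2]{Kr80} and the Krylov--Safonov lower bound for occupation times; see \cite{KS80} and, for It\^o processes, \cite[Section 4]{Kr21a}.

\begin{lemma}\label{LeA1}
Let $Y$ be an It\^o process.
\begin{enumerate}[(i)]
\item For nonnegative Borel functions $f$ on $\mR^d$ and $\tilde f$ on $\mR^{1+d}$,
$$
\mE\int_0^Tf(Y_t)\dif t\leq C_T\|f\|_{L^d},\qquad\mE\int_0^T\tilde f(t,Y_t)\dif t\leq C_T\|\tilde f\|_{L^{d+1}}.
$$
\item If $\Gamma\subset(0,T)\times\mR^d$ has positive Lebesgue measure, then $\mE\int_0^T1_\Gamma(t,Y_t)\dif t>0$.
\end{enumerate}
\end{lemma}

The second is the Krylov--Safonov theorem \cite{KS80} in its form for Markov processes \cite{Kr21b}.

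\begin{lemma}\label{LeA2}
Let $(\mP_{s,x})$ be a strong Markov family of weak solutions of an SDE with Borel coefficients. For bounded Borel $f$, let $u(s,x)=\mE_{s,x}f(Y_T)$. There is $\alpha>0$ such that, for $0<s\leq s'\leq T-\delta$,
\begin{enumerate}[(i)]
\item $|u(s,x)-u(s',x')|\leq C_\delta\|f\|_\infty(|s-s'|^{1/2}+|x-x'|)^\alpha$;
\item $u(s',x)\leq C_{\delta,T}\,u(s,x)$ if $f\geq0$ and $s'-s\geq\delta$.
\end{enumerate}
\end{lemma}

The next lemma is Escauriaza's Harnack inequality for normalized adjoint solutions \cite{Es00}, together with an immediate consequence.

\begin{lemma}\label{LeA3}
Let $A(x)$ be smooth with $\Lambda^{-1}\mI_d\leq A\leq\Lambda\mI_d$, and let $S_0>0$ solve $\partial^2_{jk}(A_{jk}S_0)=0$ in $\mR^d$. Suppose that $u\geq0$ and $\partial_t(uS_0)=\partial^2_{jk}(A_{jk}uS_0)$ for $t>0$. Then $u$ satisfies the interior parabolic Harnack inequality, and hence an interior H\"older estimate, with constants depending only on $d$ and $\Lambda$. In particular, if $S_0\geq c>0$ and $\int uS_0\,\dif x=1$, then $u$ is bounded and H\"older continuous on $[t_0,1]\times\mR^d$, with constants depending only on $d,\Lambda,c$ and $t_0>0$.
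\end{lemma}

Finally, we use the superposition principle \cite[Theorem 2.5]{Tr16} and the Stroock--Varadhan theorem \cite[Theorem 7.2.1]{SV79}.

\begin{lemma}\label{LeA4}
Let $a$ and $b$ be bounded Borel coefficients.
\begin{enumerate}[(i)]
\item Every weakly continuous probability solution of the Fokker--Planck equation is the family of marginals of a weak solution of the SDE. In particular, for uniformly elliptic $C_b^\infty$ coefficients it is determined by its initial value.
\item If $a$ is uniformly elliptic and $\lim_{y\to x}\sup_{t\in[\delta,1]}|a(t,y)-a(t,x)|=0$ for every $x$, then the martingale problem is well-posed from every $(s,x)\in[\delta,1]\times\mR^d$, and its solutions form a strong Markov family.
\end{enumerate}
\end{lemma}

\end{document}
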